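\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\w}{\mathsf w}
\newcommand{\LL}{\mathsf L}
\newcommand{\tn}{\theta_{\mathrm n}}
\newcommand{\tb}{\theta_{\mathrm b}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

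\begin{document}

\title{\textsc{Heat Kernels of Degenerate Diffusions on Continuum Percolation and Localization at the Unattainable Boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnote{\textit{AMS Subject Classification:} 60K37, 60J60, 35K08, 35K65, 82B43}
\footnote{\textit{Keywords:} Degenerate diffusions, Boolean model, heat kernel, Green function, boundary layer, bridges}}

\begin{quote}{\small Abstract: On the infinite cluster of the supercritical Poisson Boolean model in dimension $d\ge3$, we consider the symmetric diffusion generated by $\mathrm{div}(a\nabla)$, where $a$ is comparable to the $\beta$-th power of the truncated distance to the boundary. For $\beta\geq1$ this class contains uncontrolled diffusions of Bazaes, Mielke and Mukherjee, which never reach the boundary. We ask whether the long-time behavior of the heat kernel can nevertheless be determined by that boundary.

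For every $\beta\ge0$ we prove that the quenched heat kernel between fixed points is $t^{-\theta+o(1)}$, where
\[
\theta=\min\Big\{\frac d2,\ \ 2+\frac{4(d-2)}{d(d+\beta-2)},\ \ 2+\frac1{(\beta-2)_+}\Big\}.
\]
The three terms come from the bulk, from narrow necks and from the boundary. The last is strictly the smallest exactly when $d\ge5$ and $\beta>2+d^2/(3d-8)$. In this phase, if the normalized coefficient has scalar limits at smooth boundary points, we obtain exact almost sure asymptotics. The constant is an integral of two Green functions over the boundary. Under the same assumptions, long bridges converge in finite-dimensional distributions to a constant path at a random boundary point.}
\end{quote}

\tableofcontents

\section{Introduction}

\subsection{Background}

Bazaes, Mielke and Mukherjee \cite{BMMa} construct diffusions on a continuum percolation cluster $\mathcal C_\infty$ whose diffusion matrix vanishes on $\partial\mathcal C_\infty$. They show that a Lipschitz rate of vanishing keeps the process off the boundary forever. In their theory, and in the homogenization result of \cite{BMMb}, the influence of the boundary is measured by negative moments of the distance to it.

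We ask whether the boundary can be seen directly in the large-time behavior of the process. If the diffusion is found near its starting point after a long time $t$, how unlikely is this, and where has it been? For simple random walk on a supercritical bond percolation cluster the return probability is of order $t^{-d/2}$ \cite{B04}, as on the full lattice.

The degenerate diffusion has two other ways of returning. It can enter a ball that barely overlaps the rest of the cluster and wait there. It can also approach the boundary so closely that its own motion almost stops. Necks narrow enough to hold the process for time $t$ move off to infinity as $t$ grows, whereas the boundary offers arbitrarily long waiting times at a bounded distance. We determine which strategy wins. When it is the last one, the leading term of the heat kernel and the limit of the bridge are both carried by a set that the process never visits.

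\subsection{Outline of the results}

Let $D=\mathcal C_\infty(\omega)$ be the infinite cluster of the supercritical Boolean model in $\R^d$, $d\ge3$, and let $\delta(x)=\min\{1,\dist(x,\partial D)\}$. For $a\asymp\delta^\beta I$, $\beta\ge0$, let $p_t(x,y)$ be the heat kernel of $\mathrm{div}(a\nabla)$ on $D$, with no killing at the boundary. Put
\begin{equation}\label{exponents}
\nu=\frac1{(\beta-2)_+}\in(0,\infty],\quad
\tn=2+\frac{4(d-2)}{d(d+\beta-2)},\quad
\tb=2+\nu,\quad
\theta=\min\Big\{\frac d2,\tn,\tb\Big\}.
\end{equation}
The assumptions \ref{D1} and \ref{D2} below are stated in Section \ref{sec assumptions}.

\begin{theorem}[Decay exponent]
Under \ref{D1}, almost surely $p_t(x,y)=t^{-\theta+o(1)}$ as $t\to\infty$, for all $x,y\in D$. See Theorem \ref{thm1}.
\end{theorem}

The inequality $\tb<\min\{d/2,\tn\}$ is equivalent to
\begin{equation}\label{phase}
d\ge5\qquad\text{and}\qquad \beta>\beta_*(d):=2+\frac{d^2}{3d-8}.
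\end{equation}
We call this the \emph{boundary phase}.

\begin{theorem}[Boundary asymptotics]
Under \ref{D1}, \ref{D2} and \eqref{phase}, almost surely $t^{2+\nu}p_t(x,y)$ converges to an explicit weighted integral of $G(x,z)G(y,z)$ over $z\in\partial D$. Here $G$ is the Green function. See Theorem \ref{thm2}.
\end{theorem}

\begin{theorem}[Localization of bridges]
Under \ref{D1}, \ref{D2} and \eqref{phase}, almost surely the bridge of duration $t$, observed at finitely many times $\tau t$ with $0<\tau<1$, converges in law to a single random point of $\partial D$. Its distance to the boundary at these times is of order $t^{-\nu}$. See Theorem \ref{thm3}.
\end{theorem}

\subsection{Continuum percolation and assumptions}\label{sec assumptions}

\subsubsection{The Boolean model.}
Throughout, $d\ge3$, and under $\P$ the set $\omega\subset\R^d$ is a Poisson process of intensity $\zeta>\zeta_c$. Write $B^y=B_{1/2}(y)$ for the open ball. Almost surely $\bigcup_{y\in\omega}B^y$ has exactly one unbounded component $D$ \cite{MR96}. Let $V=\omega\cap D$. Our almost sure statements hold in particular under $\P_0=\P(\,\cdot\mid 0\in D)$.

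Two points $y,y'\in\omega$ are joined by an \emph{edge} if $0<|y-y'|<1$. The \emph{gap} of this edge is $1-|y-y'|$. A \emph{leaf} is a point of $V$ with exactly one edge.

Let $\sigma$ be surface measure on $\partial D$, and let $\partial^*D$ be the set of boundary points that lie on exactly one sphere $\partial B^y$, $y\in V$. This set is relatively open and has full $\sigma$-measure. Near $z\in\partial^*D$ the cluster coincides with one ball, whose inner unit normal we call $\mathbf n(z)$.

\subsubsection{Assumptions on the diffusion matrix.}
\begin{enumerate}[label=\textbf{(D\arabic*)}]
\item\label{D1} The field $a$ is measurable and symmetric, and $c_a^{-1}\delta^\beta I\le a\le c_a\delta^\beta I$ on $D$ for some $\beta\ge0$ and $c_a\ge1$.
\item\label{D2} For each $z\in\partial^*D$ there is a number $b(z)$ such that $\delta(x)^{-\beta}a(x)\to b(z)I$ as $D\ni x\to z$.
\end{enumerate}
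Stationarity of $a$ is not required. Define
\[
\cE(u,v)=\int_D a\nabla u\cdot\nabla v\,\d x,\qquad
\cF=\{u\in L^2(D)\cap H^1_{\rm loc}(D):\cE(u,u)<\infty\}.
\]
This is a closed Markovian form. Let $A\ge0$ be its self-adjoint operator, $P_t=\e^{-tA}$ and $G_\lambda=(\lambda+A)^{-1}$. On compact subsets of $D$ the operator is uniformly elliptic. Hence $P_t$ has a continuous positive symmetric kernel $p_t(x,y)$, and the interior Harnack inequalities hold \cite{Mo64,GT}. We set $G(x,y)=\int_0^\infty p_t(x,y)\,\d t$ and $Gf=\int_D G(\cdot,y)f(y)\,\d y$.

\begin{example}
The field $a=\delta^\beta I$ satisfies both assumptions with $b=1$. For $\beta=0$ it gives reflecting Brownian motion.

Next let $\rho$ be the regularized distance and $\vartheta$ the cutoff of \cite[Section 3.3]{BMMa}, and take $a=\vartheta(\rho)^\beta I$. Then \ref{D1} holds. The construction of $\rho$ commutes with translations and dilations, and $D$ blows up to a half-space at $z\in\partial^*D$. Thus $\rho/\delta$ has a limit at $z$, which gives \ref{D2}. For every $\beta\ge1$ this field satisfies Assumption (A1) of \cite{BMMa}. The diffusion constructed there with zero control has the minimal semigroup on $D$, which is dominated by $P_t$. That semigroup is conservative by \cite[Theorem 2.1]{BMMa}, so it equals $P_t$.
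\end{example}

\section{Main results}

The three theorems hold on one event of full $\P$-probability, which does not depend on $a$.

\subsection{The decay exponent}

\begin{theorem}\label{thm1}
Let $d\ge3$ and $\zeta>\zeta_c$, and assume \ref{D1}. Almost surely, for each compact $K\subset D$ there is $C<\infty$ such that the following holds for $x,y\in K$ and $t\ge2$.
\begin{enumerate}
\item If $\theta<\tn$, then $C^{-1}t^{-\theta}\le p_t(x,y)\le Ct^{-\theta}$.
\item If $\theta=\tn$, then $C^{-1}t^{-\theta}(\log t)^{-\kappa}\le p_t(x,y)\le Ct^{-\theta}(\log t)^{\kappa}$, where $\kappa=\kappa(d,\beta)$.
\end{enumerate}
\end{theorem}

The resulting phases are listed below. The second assertion applies in the middle column.
\begin{center}
\begin{tabular}{c|ccc}
 & bulk: $\theta=d/2$ & necks: $\theta=\tn$ & boundary: $\theta=\tb$\\ \hline
$d=3,4$ & all $\beta$ & none & none\\
$d=5$ & $\beta<9/5$ & $9/5\le\beta\le39/7$ & $\beta>39/7$\\
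$d\ge6$ & none & $0\le\beta\le\beta_*(d)$ & $\beta>\beta_*(d)$
\end{tabular}
\end{center}
In particular, for $d\ge6$ the bound $p_t\le Ct^{-d/2}$ fails at every supercritical intensity. The exponent is then $2+4/d$ for reflecting Brownian motion, and $2+\frac{4(d-2)}{d(d-1)}$ for the basic example $\beta=1$ of \cite{BMMa}.

\subsection{Exact asymptotics in the boundary phase}

By Lemma \ref{lem trace}, $G(x,\cdot)$ has a positive limit $G(x,z)$ at every $z\in\partial^*D$.

\begin{theorem}\label{thm2}
Let $\zeta>\zeta_c$ and assume \ref{D1}, \ref{D2} and \eqref{phase}. Almost surely, for all $x,y\in D$,
\[
\lim_{t\to\infty}t^{2+\nu}p_t(x,y)=\frac{(1+\nu)\nu^{2\nu}}{\Gamma(\nu)}\int_{\partial D}G(x,z)G(y,z)\,b(z)^{-\nu}\,\sigma(\d z)\in(0,\infty).
\]
\end{theorem}

\subsection{Localization of bridges}

Let $(X_s)_{0\le s\le t}$ be the bridge from $x$ to $y$. Its positions at times $0<s_1<\dots<s_j<t$ have joint density
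$p_{s_1}(x,x_1)p_{s_2-s_1}(x_1,x_2)\cdots p_{t-s_j}(x_j,y)/p_t(x,y)$.

\begin{theorem}\label{thm3}
Under the assumptions of Theorem \ref{thm2}, the following holds almost surely for all $x,y\in D$. Let $Z\in\partial D$ have law proportional to $G(x,z)G(y,z)b(z)^{-\nu}\sigma(\d z)$, and let $\Theta$ be an independent standard gamma variable of shape $2+\nu$. As $t\to\infty$:
\begin{enumerate}
\item for $0<\tau_1<\dots<\tau_j<1$, the vector $(X_{\tau_1t},\dots,X_{\tau_jt})$ converges in law to $(Z,\dots,Z)$;
\item for $0<\tau<1$, the pair $\Big(X_{\tau t},\dfrac{\nu^2\,\delta(X_{\tau t})^{2-\beta}}{\tau(1-\tau)\,t}\Big)$ converges in law to $(Z,b(Z)\Theta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The boundary phase is allowed by (A1) of \cite{BMMa}, but lies outside the moment condition of \cite{BMMb}. We do not treat $d=2$ or other point processes. We make no claim that the logarithms in Theorem \ref{thm1} are optimal.
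\end{remark}

\subsection{Related literature and ideas of proof}

The closest continuum result is the local central limit theorem of Takeuchi \cite{T23} for uniformly elliptic reflecting diffusions. It assumes an isoperimetric condition that excludes narrow necks, and is applied to a Boolean cluster whose balls have been enlarged. Theorem \ref{thm1} shows that it cannot extend to the unmodified cluster when $d\ge6$. Chiarini and Deuschel \cite{CD15} treat degenerate coefficients on $\R^d$, assuming an inverse moment of order larger than $d/2$. For $\beta\ge1$ even the first inverse moment is infinite here \cite{BMMa}.

Slow decay caused by traps was discovered for random conductances by Fontes and Mathieu \cite{FM06} in the annealed setting, and by Berger, Biskup, Hoffman and Kozma \cite{BBHK} in the quenched setting. For polynomial tails, see \cite{Bo10,Bo16} for anomalous lower bounds and \cite{BKM} for the Gaussian regime. That necks in continuum percolation have power-law conductances goes back to Feng, Halperin and Sen \cite{FHS}. The exponent $\tn$ is what the lattice trapping strategy suggests for this power law.

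The boundary phase is different in kind, since a bounded part of a fixed lattice environment cannot contain arbitrarily deep traps. Its nearest relative is the theory of manifolds with finitely many ends \cite{GS09}, where one end can dictate the decay. Here each smooth boundary point acts like an end, and the bridge selects one out of a continuum.

The main observation in the proofs is that $\theta<3$ in all cases. The decay of $\la f,P_tf\ra$ can therefore be read from three resolvents. We bound two of them pointwise by the Green function, which is of order $|x|^{2-d}$ even inside traps and up to the boundary. The third has a variational formula, in which the three mechanisms separate. In the boundary phase we identify the optimizer of that formula by a blow-up in the normal direction.

For the Green function we use the classical iterations of De Giorgi, Moser and Stampacchia. The separation of a well-connected backbone from small defects follows an idea used in \cite{M08,BBHK}, and the coarse-grained function in Lemma \ref{lem sobolev} is modelled on \cite{AD18}.

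\section{Proof of Theorem \ref{thm1}}

Constants $c,C$ may depend on $\omega$, on $a$, and on points or functions declared fixed. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. We put $\cE(u)=\cE(u,u)$ and $\cE_\lambda(u)=\cE(u)+\lambda\|u\|^2$. The notations $\cE(u;O)$ and $\cE_\lambda(u;O)$ restrict the integrals to $O\cap D$. The space $\cF_{\rm loc}$ consists of those $u\in H^1_{\rm loc}(D)$ with $\cE_1(u;O)<\infty$ for all bounded $O$. Finally,
\[
\gamma=\frac2{d+\beta-2},\qquad \w(x)=(1+|x|)^{2-d},
\]
so that $\tn=2+2\gamma(d-2)/d\le2+4/d$.

\subsection{Estimates on one or two balls}

For $y\in V$ let $\delta_y(x)=\frac12-|x-y|$. This function is concave, and $\delta_y\le\delta$ on $B^y$. Let $u_y$ be the average of $u$ over $B_{1/8}(y)$. Define $q>2$ by
\[
\frac12-\frac1q=\frac1{2(d+\beta)}=:\eps_0 .
\]
In this subsection $u\in\cF_{\rm loc}$, and constants depend only on $d,\beta,c_a$.

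\begin{lemma}\label{lem ball}
Let $O\subset B^y$ be open and convex with diameter at most $2r$. Suppose that $O$ contains a ball $B'$ of radius $r/4$ on which $\delta_y\ge r/4$. With $u_{B'}$ the average over $B'$,
\[
\Big(r^{-d-\beta}\int_O|u-u_{B'}|^q\delta^\beta\,\d x\Big)^{2/q}\le Cr^{2-d-\beta}\cE(u;O).
\]
\end{lemma}

\begin{proof}
Let $O_x$ be the convex hull of $x$ and $B'$. Integration along segments gives, for almost every $x\in O$,
\begin{equation}\label{potential}
|u(x)-u_{B'}|\le C\int_{O_x}|\nabla u(x')|\,|x-x'|^{1-d}\,\d x';
\end{equation}
see \cite[Lemma 7.16]{GT}. By concavity, $\delta_y(x')\ge|x-x'|/8$ on $O_x$. Since $\delta$ is $1$-Lipschitz, also $\delta(x)\le9\delta(x')$. Hence $\delta(x)^{\beta/q}\le C\delta(x')^{\beta/2}|x-x'|^{-\beta\eps_0}$.

It follows that $\delta^{\beta/q}|u-u_{B'}|$ is bounded by the convolution of $C\mathbf 1_O\delta^{\beta/2}|\nabla u|$ with $|x|^{1-d-\beta\eps_0}\mathbf 1_{|x|\le2r}$. This kernel has norm $Cr^{1-(d+\beta)\eps_0}$ in $L^{1/(1-\eps_0)}$, and Young's inequality concludes the proof.
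\end{proof}

The lemma applies to $O=B^y$ with $B'=B_{1/8}(y)$. It also applies to $O=B^y\cap B_r(z)$ for $z\in\partial B^y$ and $r\le1/2$.

\begin{lemma}[Boundary layer]\label{lem layer}
Let $\nu'=\min\{\nu,9/10\}$. For $y\in V$ and $0<s\le1/4$,
\[
\int_{\{\delta_y>s\}}|u|\le|u_y|+Cs^{(1-1/\nu')/2}\cE(u;B^y)^{1/2},\qquad
\int_{\{0<\delta_y\le s\}}|u|\le Cs^{1/2}\|u\|_{L^2(B^y)}.
\]
\end{lemma}

\begin{proof}
The second bound is the Cauchy--Schwarz inequality. For the first, integrate \eqref{potential} over $\{\delta_y>s\}$. The points $x'$ that occur satisfy $\delta_y(x')>s$ and $|x-x'|\le8\delta_y(x')$. Therefore
\[
\int_{\{\delta_y>s\}}|u-u_y|\le C\int_{\{\delta_y>s\}}\delta_y|\nabla u|\le C\cE(u;B^y)^{1/2}\Big(\int_s^{1/2}r^{2-\beta}\,\d r\Big)^{1/2}.
\]
Now use $r^{2-\beta}\le r^{-1/\nu'}$.
\end{proof}

\begin{lemma}[Necks]\label{lem neck}
If $y,y'\in V$ are joined by an edge of gap $h$, then
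\[
|u_y-u_{y'}|^2\le Ch^{-1/\gamma}\cE(u;B^y\cup B^{y'}).
\]
If moreover $y$ is a leaf and $h$ is small, there is $\phi\in\cF$ with $\mathbf 1_{B_{1/8}(y)}\le\phi\le\mathbf 1_{B^y}$ and $\cE(\phi)\le Ch^{1/\gamma}$.
\end{lemma}

\begin{proof}
Translate so that $y'=-y$, and put $r_*^2=\frac14-|y|^2\asymp h$. Then $B^y\cup B^{y'}=\{|x|^2-2|x\cdot y|<r_*^2\}$. For $|s|\le1$ this set contains the ball with center $sy$ and radius $r(s)=(s^2|y|^2+r_*^2)^{1/2}$. So $\delta\ge r(s)/2$ on $B_{r(s)/2}(sy)$.

Take these smaller balls for $s=1,\frac12,\frac14,\dots$ until $s|y|\le r_*/2$, and then for $s=0$. Consecutive balls have comparable radii and overlap in a fixed fraction of their volume. By the ordinary Poincar\'e inequality, consecutive averages of $u$ differ by at most $Cr(s)^{-1/\gamma}\cE(u;B^y\cup B^{y'})^{1/2}$. The same bound holds between $u_y$ and the first average. Summing the geometric series on both sides of the neck proves the first claim.

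If $y$ is a leaf, then $\partial B^y\cap D\subset \overline{B_{r_*}(0)}$, and the rim $\partial B^y\cap\partial B^{y'}$ lies in $\partial D$. Hence $\delta\le4r_*$ on $D\cap B_{3r_*}(0)$. The function $\phi=\mathbf 1_{B^y}\min\{1,(|x|/r_*-2)_+\}$ is locally Lipschitz on $D$ and has energy at most $Cr_*^{d+\beta-2}$.
\end{proof}

\subsection{Renormalization of the cluster}

We use the following consequence of \cite{PP96}; see also \cite[Chapter 10]{P03}. For $\zeta>\zeta_c$ and fixed $\eps\in(0,\frac12)$, with probability tending to one as $s\to\infty$, the graph induced on $\omega\cap[0,s]^d$ has exactly one component of diameter at least $\eps s$. Diameters in this subsection refer to $|\cdot|_\infty$.

For $k\in\Z^d$ let $Q_k=Mk+[-\frac M2,\frac M2)^d$, with $M\geq 8$. Let $Q_k^+$ be the concentric cube of side $5M$, and $N_k=\#(\omega\cap Q_k^+)$. Call $k$ \emph{good} if
\begin{itemize}
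\item the graph on $\omega\cap Q_k$ has a component of diameter at least $M/4$;
\item the graph on $\omega\cap Q_k^+$ has only one component of diameter at least $M/4$;
\item $N_k\le N_*$, and all edges in $Q_k^+$ have gap at least $1/N_*$.
\end{itemize}
Sites are \emph{adjacent} if their $|\cdot|_\infty$-distance is one. Goodness is finitely dependent, and its probability is close to one if first $M$ and then $N_*$ are large. By \cite{LSS97} we can fix $M,N_*$ so that the diameters of clusters of bad sites have exponential tails.

Add to each bad cluster the sites that it separates from infinity in the nearest-neighbor lattice. Two such filled clusters are either nested, or disjoint and non-adjacent. We call the maximal ones \emph{defects}, and all other sites \emph{regular}. The set $\partial H$ of sites outside a defect $H$ and adjacent to it is connected \cite[Lemma 2.1]{DP96}, \cite{Ti13}, and it consists of regular sites. Hence the regular sites form a connected set, which has positive density by the ergodic theorem. Put
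\[
\ell_k=1+\max\{\diam H:\ H\text{ is a defect and }k\in H\cup\partial H\},\qquad\max\emptyset=0.
\]
The fields $\ell_k,N_k$ are stationary and ergodic with exponential tails. So almost surely
\begin{equation}\label{ergodic}
\ell_k+N_k\le C\log(2+|k|),\qquad \sum_{|k|\le r}(\ell_k+N_k)^j\le C_jr^d\qquad(r\ge1,\ j\ge1).
\end{equation}

For regular $k$, choose $y_k$ in a component as in the first condition. The points chosen at adjacent regular sites $k,k'$ are connected inside $Q_k^+$, so all $y_k$ belong to $V$. Every $y\in V$ lying in $Q_k$ or an adjacent cube is also connected to $y_k$ inside $Q_k^+$, because an infinite path from $y$ travels distance $M/4$ before leaving $Q_k^+$. For these $y$, Lemma \ref{lem neck} gives
\begin{equation}\label{local}
|u_y-u_{y_k}|\le Ce_k,\qquad e_k:=\cE(u;\{|x-Mk|_\infty<3M\})^{1/2}.
\end{equation}

Let $\hat k=k$ for regular $k$. For $k$ in a defect $H$, let $\hat k$ be a site of $\partial H$ depending only on $H$. A long path starting in the cubes of $H$ must enter a cube of $\partial H$, and $\partial H$ is connected. Therefore:
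\begin{equation}\label{path}
\begin{gathered}
\text{if the component of $y\in\omega\cap Q_k$ has diameter at least $C\ell_k$, then $y\in V$,}\\
\text{and $y$ is connected to $y_{\hat k}$ inside $B_{C\ell_k}(y)$.}
\end{gathered}
\end{equation}
We define the coarse-grained function $U(k)=u_{y_{\hat k}}$ on $\Z^d$.

Let $\mu$ be the measure $\delta^\beta\d x$ restricted to the part of $D$ in regular cubes. Each regular cube has $\mu$-measure between $c$ and $C$. We need a substitute for $|x|_\infty$ that is constant on each defect. With $Q_H=\bigcup_{k\in H}Q_k$, set
\[
\varrho(x)=|x|_\infty+\sum_H\big(1-\dist(x,Q_H)\big)_+\Big(\inf_{Q_H}|\cdot|_\infty-|x|_\infty\Big),\qquad D_r=\{x\in D:\varrho(x)<r\}.
\]
Write $\ell=\ell_k$ on $Q_k$. The summands have disjoint supports, so $|\varrho-|x|_\infty|+|\nabla\varrho|\le C\ell$, and $\nabla\varrho=0$ almost everywhere on each $Q_H$. Consequently, with $m=d$ and for $r\ge r_0(\omega)$,
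\begin{equation}\label{structure}
\mu(D_r)\asymp r^m,\qquad \int_{D_r}\ell^j\,\d\mu\le C_jr^m,\qquad (a\nabla\varrho\cdot\nabla\varrho)\,\d x\le C\ell^2\,\d\mu\ \text{ on }D.
\end{equation}

\begin{lemma}\label{lem sobolev}
For large $r$ and $u\in\cF_{\rm loc}$ there is $c_r\in\R$ such that, with $m=d$,
\begin{equation}\label{SP}
\Big(r^{-m}\int_{D_r}|u-c_r|^q\,\d\mu\Big)^{2/q}\le Cr^{2-m}\cE(u;D_{2r}).
\end{equation}
If $u\in\cF$, then with $\Lambda_r=\{k:M|k|_\infty\le3r/2\}$,
\begin{equation}\label{Sob}
\Big(r^{-d}\int_{D_r}|u|^q\,\d\mu\Big)^{2/q}+\Big(r^{-d}\sum_{k\in\Lambda_r}|U(k)|^q\Big)^{2/q}\le Cr^{2-d}\cE(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $1/p=1/q+1/d$, so that $1<p<2$. Consider nearest neighbors $k,k'$. By \eqref{local}, $|U(k)-U(k')|$ is at most $Ce_k$ if both are regular. It is zero if both lie in a defect. It is at most $C\sum_{j\in\partial H}e_j$ if $k\in H$ and $k'\in\partial H$. Since $\#\partial H\le C\ell_j^d$ for $j\in\partial H$, H\"older's inequality and \eqref{ergodic} give
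\[
\sum_{k,k'\in\Lambda_r,\ |k-k'|=1}|U(k)-U(k')|^p\le C\sum_j\ell_j^{dp}e_j^p\le Cr^{d(1-p/2)}\cE(u;D_{2r})^{p/2}.
\]
Here $j$ ranges over regular sites within distance $C\log r$ of $\Lambda_r$. The Sobolev--Poincar\'e inequality on a lattice cube provides $c_r$ with
\[
\Big(r^{-d}\sum_{k\in\Lambda_r}|U(k)-c_r|^q\Big)^{2/q}\le Cr^{2-d}\cE(u;D_{2r}).
\]
For regular $k$, Lemma \ref{lem ball} and \eqref{local} give $\int_{Q_k}|u-U(k)|^q\d\mu\le Ce_k^q$. Also $(r^{-d}\sum e_k^q)^{2/q}\le r^{-2d/q}\sum e_k^2$, and $2d/q\ge d-2$. The cubes of $\Lambda_r$ cover $D_r$, so \eqref{SP} follows.

Let $u\in\cF$. Then \eqref{SP} implies $|c_r-c_{2r}|\le Cr^{1-d/2}\cE(u)^{1/2}$, and $c_r\to0$ because $u\in L^2$. As $d\ge3$, summation gives $|c_r|\le Cr^{1-d/2}\cE(u)^{1/2}$, and hence \eqref{Sob}.
\end{proof}

\begin{lemma}\label{lem count}
Almost surely:
\begin{enumerate}
\item for $r\ge2$ and $0<h\le1$, the cube $[-r,r]^d$ contains at most $Cr^dh(\log r)^4$ edges of gap at most $h$;
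\item for all large $r$, this cube contains a leaf whose edge has gap at most $Cr^{-d}(\log r)^{2d+2}$.
\end{enumerate}
In particular $\partial^*D\ne\emptyset$.
\end{lemma}

\begin{proof}
The expected number of edges in the first claim is at most $Cr^dh$. Markov's inequality and Borel--Cantelli over dyadic $r,h$ bound the number by $Cr^dh(\log r)^2\log^2(2/h)$. If the number is not zero, this forces $\log(2/h)\le C\log r$. The first claim follows.

For the second, let $E$ be the event that the point $y'$ of $\omega$ nearest to $0$ is unique, belongs to $V$, and satisfies $1<|y'|<R_0$. For large $R_0$, with positive probability $\omega\cap\overline{B_1(0)}=\emptyset$ and $V\cap B_{R_0}(0)\ne\emptyset$. Deleting the points of $\omega\setminus V$ in $B_{R_0}(0)$ then produces a configuration in $E$. By the Mecke formula \cite[Chapter 4]{LP18}, the expected number of $n$-tuples in $B_{R_0}(0)$ whose deletion produces $E$ is $(\zeta|B_{R_0}|)^n\P(E)$. Thus $\P(E)>0$.

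On $E$, the closed unit ball about $x_0=(1-1/|y'|)y'$ contains no point of $\omega$ except $y'$. Adding any $x$ near $x_0$ with $1-h\le|x-y'|<1$ creates a leaf. These $x$ have volume at least $c(\omega)h$ for small $h$. By the Mecke formula and Fatou's lemma, the expected number of leaves in $B_{R_0}(0)$ with gap at most $h$ is at least $ch$ for small $h$. Leaves are at mutual distance at least one, so their number in this ball is bounded. Hence one exists with probability at least $c'h$.

For integer $r$, place $cr^d(\log r)^{-2d}$ disjoint cubes of side $(\log r)^2$ in $[-r,r]^d$, and let $h=r^{-d}(\log r)^{2d+2}$. In each cube, ask for a point within distance $R_0$ of the center that has exactly one edge, of gap at most $h$, and is connected inside the cube to distance $(\log r)^2/4$. These events are independent and have probability at least $c'h$. All of them fail with probability at most $\exp(-c(\log r)^2)$, which is summable. For large $r$ the point obtained belongs to $V$, by \eqref{ergodic} and \eqref{path}.
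\end{proof}

\subsection{The Green function}

The next lemma is used in two settings. The first is the one above, with $m=d$ and $r$ large. In the second we fix $z\in\partial^*D$ and take instead
\begin{equation}\label{second}
\varrho(x)=|x-z|,\qquad\mu=\mathbf 1_D\delta^\beta\d x,\qquad\ell=1,\qquad m=d+\beta,\qquad r\text{ small}.
\end{equation}
Properties \eqref{structure} and \eqref{SP} hold in both settings, in the second by Lemma \ref{lem ball}.

We call $v\in\cF_{\rm loc}$ a \emph{subsolution} in $O$ if $\cE(v,\phi)\le0$ for all $0\le\phi\in\cF$ that have bounded support and vanish outside $O$. Supersolutions and solutions are defined accordingly. Test functions need not vanish at $\partial D$.

\begin{lemma}\label{lem DG}
In either setting the following hold.
\begin{enumerate}
\item Let $J\subset[0,4r]$ be an interval and $E_s=\{x\in D:\dist(\varrho(x),J)<sr\}$. A bounded subsolution $v\ge0$ in $E_1$ satisfies $v\le Cr^{-m}\int_{E_1}v\,\d\mu$ Lebesgue almost everywhere on $E_{1/4}$.
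\item If $u$ is a nonnegative supersolution in $D_{8r}$ and $\mu(D_r\cap\{u\ge1\})\ge\eps r^m$, then $u\ge c(\eps)>0$ almost everywhere on $D_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<s<s'\le1$. Let $\eta$ be a piecewise linear function of $\varrho$, equal to one on $E_s$ and zero outside $E_{s'}$. Put $v_k=(v-k)_+$ for $k\geq0$. Testing with $\eta^2v_k$ and using \eqref{structure} gives
\begin{equation}\label{cacc}
\cE(\eta v_k)\le\int_D v_k^2\,a\nabla\eta\cdot\nabla\eta\,\d x\le\frac C{(s'-s)^2r^2}\int_{E_{s'}}\ell^2v_k^2\,\d\mu .
\end{equation}
Apply \eqref{SP} to $\eta v_k$ at a radius $C'r$ for which $\mu(D_{C'r})\ge2\mu(D_{5r})$. The function vanishes on at least half of that set, so the additive constant can be dropped. Fix $q_0\in(2,q)$, and write $\|\cdot\|_{p,s}$ for the norm of $L^p(E_s,r^{-m}\mu)$. After H\"older's inequality removes $\ell$, we obtain
\[
\|v_k\|_{q,s}\le C(s'-s)^{-1}\|v_k\|_{q_0,s'}.
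\]

Take $k_j=k(1-2^{-j})$, $s_j=s+2^{-j}(s'-s)$, $Y_j=\|v_{k_j}\|_{q_0,s_j}$ and $\alpha=1-q_0/q$. The inequalities of H\"older and Chebyshev give $Y_{j+1}\le C4^j(s'-s)^{-1}k^{-\alpha}Y_j^{1+\alpha}$. Thus $Y_j\to0$ when $k>C(s'-s)^{-1/\alpha}Y_0$. By interpolation and Young's inequality,
\[
\|v\|_{\infty,s}\le C(s'-s)^{-1/\alpha}\|v\|_{q_0,s'}\le\tfrac12\|v\|_{\infty,s'}+C(s'-s)^{-q_0/\alpha}\|v\|_{1,1}.
\]
Since $v$ is bounded, iteration in $s$ gives $\|v\|_{\infty,1/2}\le C\|v\|_{1,1}=:k$. This bound holds $\mu$-almost everywhere. To extend it, use \eqref{cacc} with this $k$, $s=1/4$ and $s'=1/2$. The right side is zero, so $\eta v_k$ is constant on the connected set $D$, and therefore zero. This proves the first claim.

For the second, replace $u$ by $u_+$, and put $v=(-\log(u+\iota))_+$ with $\iota>0$. As a convex nonincreasing function of a supersolution, $v$ is a bounded subsolution in $D_{8r}$. Let $\eta$ be a cutoff between $D_{4r}$ and $D_{8r}$. Testing the inequality for $u$ with $\eta^2/(u+\iota)$ gives $\cE(v;D_{4r})\le4\cE(\eta)\le Cr^{m-2}$. Since $v$ vanishes on a set of measure at least $\eps r^m$, \eqref{SP} gives $\int_{D_{2r}}v\,\d\mu\le C(\eps)r^m$. The first claim with $J=[0,r]$ bounds $v$ on $D_r$, uniformly in $\iota$. Let $\iota\downarrow0$.
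\end{proof}

We return to the first setting. Let $f_r\le1$ be the Lebesgue density of $\mathbf 1_{D_r}\mu$.

\begin{lemma}\label{lem green}
For large $r$:
\begin{enumerate}
\item $Gf_r\le Cr^2$ on $D$.
\item If $f\ge0$ is bounded and vanishes outside $D_r$, then $Gf\le C\varrho^{2-d}\int f$ on $D\setminus D_{2r}$, with $C$ independent of $f$ and $r$.
\end{enumerate}
Moreover, let $f\ge0$ be fixed, bounded, nonzero and compactly supported in $D$. Then $Gf\asymp\w$ on $D$, $Gf\in\cF_{\rm loc}$, and $\cE(Gf,\phi)=\la f,\phi\ra$ for all $\phi\in\cF$ of bounded support.
\end{lemma}

\begin{proof}
Let $v=G_\lambda f_r$ and $v_k=(v-k)_+$, $k\geq0$. Then $\cE_\lambda(v_k)\le\int_{D_r}v_k\,\d\mu$. With $n(k)=r^{-d}\mu(D_r\cap\{v>k\})$, \eqref{Sob} and H\"older's inequality give
\[
(k'-k)\,n(k')^{1/q}\le Cr^2n(k)^{1-1/q}\qquad(k'>k).
\]
Since $q>2$, Stampacchia's iteration \cite[Lemme 4.1]{St65} gives $n(k)=0$ for $k=Cr^2$. Then $\cE_\lambda(v_k)=0$, so $v\le k$ on all of $D$. Letting $\lambda\downarrow0$ proves the first claim.

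For $r'\ge r$ the function $G_\lambda f$ is a bounded subsolution in $\{\varrho>r'\}$, and
\[
\int_{D_{5r'}}G_\lambda f\,\d\mu=\la f,G_\lambda f_{5r'}\ra\le Cr'^2\int f .
\]
Lemma \ref{lem DG} with $J=[2r',4r']$ proves the second claim.

Now fix $f$ with compact support in $D$, and put $g=Gf$. Choose a smooth connected open set, relatively compact in $D$, that contains this support and has positive $\mu$-measure. The ordinary Sobolev--Poincar\'e inequality there and \eqref{Sob} give $(\int|u|^qf)^{2/q}\le C\cE(u)$ for $u\in\cF$. The proof of the first claim, with $f\,\d x$ in place of $\mathbf 1_{D_r}\mu$, shows that $g$ is bounded. Thus $g\le C\w$. Since $\cE(G_\lambda f)\le\la f,g\ra$ and $G_\lambda f\uparrow g$, we can pass to the limit in the resolvent equation. This gives $g\in\cF_{\rm loc}$ and the stated equation.

For the lower bound, test that equation with a cutoff between $D_{2r}$ and $D_{3r}$. Then use \eqref{cacc} with $k=0$ and $J=[2r,3r]$:
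\[
\Big(\int f\Big)^2\le Cr^{d-2}\cE(g;D_{3r}\setminus D_{2r})\le Cr^{-d}\int_{\{r<\varrho<4r\}}\ell^2(r^{d-2}g)^2\,\d\mu .
\]
On this annulus $r^{d-2}g\le C$, and $\ell^4$ has bounded average. Hence $r^{d-2}g\ge c$ on a subset of $\mu$-measure at least $cr^d$. The second part of Lemma \ref{lem DG} gives $g\ge cr^{2-d}$ on $D_{4r}$.
\end{proof}

\subsection{Resolvent estimates}

For $g\in L^2(D)$ define the norm
\begin{equation}\label{variational}
\cN_\lambda(g)=\la g,G_\lambda g\ra^{1/2}=\sup_{0\ne u\in\cF}\frac{\la g,u\ra}{\cE_\lambda(u)^{1/2}}.
\end{equation}
It is at most $\lambda^{-1/2}\|g\|$, and $|g|\le g'$ implies $\cN_\lambda(g)\le\cN_\lambda(g')$. Let $\lambda$ be small and $R=\lambda^{-1/2}$. The letter $\LL$ denotes a factor $C(\log\frac1\lambda)^j$ with $j=j(d,\beta)$, which may change from line to line. Put
\[
\Xi(\lambda)=\lambda^{d/2-3}+\LL\,\lambda^{\tn-3}.
\]

\begin{lemma}\label{lem centers}
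For $u\in\cF$,
\[
\sum_{y\in V,\ |y|\le R+1}\w(y)|u_y|\le C\,\Xi(\lambda)^{1/2}\cE_\lambda(u)^{1/2}.
\]
\end{lemma}

\begin{proof}
All sums over $y$ have the range in the statement. Let $k(y)$ be the index of the cube containing $y$. Let $O_y=B_{C\log R}(y)$, with $C$ so large that $O_y$ contains all balls of the path in \eqref{path}. Let $h(y)$ be the smallest gap of an edge in $O_y$, and $T(y)=h(y)^{-1/\gamma}\ge1$.

By \eqref{ergodic}, each $O_y$ contains at most $\LL$ points of $\omega$, and these sets overlap at most $\LL$ times. We may either apply Lemma \ref{lem neck} along the path or use $|u_y|\le C\|u\|_{L^2(B^y)}$. Therefore
\begin{equation}\label{split}
|u_y|\le|U(k(y))|+\LL\min\{T(y),1/\lambda\}^{1/2}\cE_\lambda(u;O_y)^{1/2}.
\end{equation}

\noindent{\bf The bulk.} Summing over dyadic $r$ and using \eqref{Sob} and \eqref{ergodic},
\[
\sum_y\w(y)|U(k(y))|\le C\sum_{r_0\le r\le4R}r^{2-d}\sum_{k\in\Lambda_r}N_k|U(k)|\le C\cE(u)^{1/2}\sum_{r_0\le r\le4R}r^{3-d/2}.
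\]
The square of the last sum is at most $C\lambda^{d/2-3}$ for $d\le5$. For $d\ge6$ it is at most $\LL$, and then $\tn<3$. In both cases it is at most $C\Xi$.

\smallskip
\noindent{\bf The necks.} By \eqref{split} and the Cauchy--Schwarz inequality, it remains to bound
\[
\LL\sum_y\w(y)^2\min\{T(y),1/\lambda\}\le\LL\sum_{\substack{1\le\tau\le1/\lambda\\ \tau\text{ dyadic}}}\tau\,\Sigma(\tau),\qquad \Sigma(\tau)=\sum_{y:\,T(y)\ge\tau}\w(y)^2 .
\]
Assign each $y$ counted in $\Sigma(\tau)$ to an edge in $O_y$ of gap at most $\tau^{-\gamma}$. An edge receives at most $\LL$ points, and $\w$ changes by at most a factor $\LL$ across $O_y$. By Lemma \ref{lem count} there are at most $\LL r^d\tau^{-\gamma}$ such edges in $[-r,r]^d$ for $r\le4R$. In particular there are none if this bound is below one. So, with $r$ dyadic,
\[
\Sigma(\tau)\le\LL\,\tau^{-\gamma}\sum_{2\le r\le4R,\ r^d\ge\tau^\gamma/\LL}r^{4-d}.
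\]
For $d\ge4$ this is at most $\LL\tau^{-2\gamma(d-2)/d}=\LL\tau^{2-\tn}$. As $\tn\le3$, the sum over $\tau$ is at most $\LL\lambda^{\tn-3}$. For $d=3$ we get $\Sigma(\tau)\le\LL R\tau^{-\gamma}$, and the sum is at most $\LL R\lambda^{-(1-\gamma)_+}=o(\lambda^{-3/2})$.
\end{proof}

Let $N(y)=\#(\omega\cap B_1(y))$. If a point lies in $j$ balls, each of their centers has $N(y)\ge j$. Thus $\sum_y\mathbf 1_{B^y}/N(y)\le1$. Apply Lemma \ref{lem layer} with $s=\lambda^{\nu'}$ in each ball. Lemma \ref{lem centers} and the Cauchy--Schwarz inequality with weights $N(y)$ give, for $0\le r\le R$,
\begin{equation}\label{key}
\cN_\lambda(\w\mathbf 1_{r\le|x|\le R})^2\le C\Xi(\lambda)+C\lambda^{\nu'-1}\sum_{y\in V,\ r-1\le|y|\le R+1}N(y)\w(y)^2 .
\end{equation}
By \eqref{ergodic}, the last sum is $O(R)$ for $d=3$ and $O(\log R)$ for $d=4$. In these dimensions the right side of \eqref{key} is $O(\lambda^{d/2-3})$.

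For $d\ge5$ the series over all of $V$ converges, and $\cN_\lambda(\w\mathbf 1_{|x|>R})^2\le C\lambda^{-1}R^{4-d}=C\lambda^{d/2-3}$. Hence
\begin{equation}\label{key5}
\cN_\lambda(\w\mathbf 1_{|x|\ge r})^2\le C\Xi(\lambda)+\eps(r)\lambda^{\nu'-1}\qquad(d\ge5),
\end{equation}
where $\eps(r)$ is bounded and tends to zero as $r\to\infty$.

\subsection{Concluding the proof of Theorem \ref{thm1}}

Fix a bounded $f\ge0$ with compact support in $D$ and $\int f=1$. The interior parabolic Harnack inequality, applied in each variable, gives
\[
c\la f,P_{t-1}f\ra\le p_t(x,y)\le C\la f,P_{t+1}f\ra\qquad(x,y\in K,\ t\ge2).
\]
It suffices to estimate $\la f,P_tf\ra$ for large $t$.

\medskip
\noindent{\bf Upper bound.} Let $\lambda=1/t$. Since $\e^{-s}\le C(1+s)^{-3}$, the spectral theorem gives $\la f,P_tf\ra\le C\lambda^3\cN_\lambda(G_\lambda f)^2$. We have $0\le G_\lambda f\le C\w$ and $\int G_\lambda f\le1/\lambda$. So
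\[
\cN_\lambda(\mathbf 1_{|x|>R}G_\lambda f)^2\le C\lambda^{-2}R^{2-d}=C\lambda^{d/2-3}.
\]
On $\{|x|\le R\}$ we use \eqref{key}. For $d\le4$ this gives $\la f,P_tf\ra\le Ct^{-d/2}$. For $d\ge5$ it gives
\[
\la f,P_tf\ra\le C\big(t^{-d/2}+\LL\,t^{-\tn}+t^{-2-\nu'}\big).
\]
If $\nu'\ne\nu$, then $2+\nu'=29/10>\tn$ and the last term is negligible. Both upper bounds follow.

\medskip
\noindent{\bf Lower bound when $\theta=d/2$.} Let $v=Gf_r$. By Lemma \ref{lem green}, $v\le Cr^2$ and $\la f,v\ra=\int_{D_r}Gf\,\d\mu\ge3c_1r^2$ for some $c_1>0$. The same lemma gives $v\le c_1r^2$ outside $D_{C_1r}$ for a large constant $C_1$. Since $f_r\le1$, we have $v\le t+P_tv$. With $t=c_1r^2$,
\[
3c_1r^2\le t+\la P_tf,v\ra\le2c_1r^2+Cr^2\int_{D_{C_1r}}P_tf .
\]
The Cauchy--Schwarz inequality yields $\la f,P_{2t}f\ra=\|P_tf\|^2\ge cr^{-d}$, as required.

\medskip
\noindent{\bf Lower bound when $\theta<d/2$.} Now $d\ge5$ and $\alpha:=\theta-2\in(0,1)$. The function $g=Gf\asymp\w$ is in $L^2(D)$, and $Ag=f$ because $A$ is closed. Let $\mathfrak m$ be the spectral measure of $g$, and put
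\[
F(\lambda)=\lambda\cN_\lambda(g)^2=\int\frac\lambda{\lambda+s}\,\mathfrak m(\d s).
\]
We insert two test functions in \eqref{variational}.

By Lemma \ref{lem count} there is a leaf of gap at most $\lambda^\gamma$ within distance $r=\LL\lambda^{-\gamma/d}$ of the origin. Its function $\phi$ from Lemma \ref{lem neck} has $\cE_\lambda(\phi)\le C\lambda$ and $\la g,\phi\ra\ge cr^{2-d}$. Hence $F(\lambda)\ge\lambda^{\tn-2}/\LL$.

If $\beta>2$, take $\phi=\eta\,\psi(\lambda^{-\nu}\delta)$. Here $\eta\ge0$ is a fixed smooth cutoff around a point of $\partial^*D$, and $\psi\in C_c^\infty(0,\infty)$ is nonnegative and nonzero. Since $\nu(\beta-1)=1+\nu$, we have $\cE_\lambda(\phi)\le C\lambda^{1+\nu}$. Also $\la g,\phi\ra\ge c\lambda^\nu$. Hence $F(\lambda)\ge c\lambda^\nu$.

Together with \eqref{key5}, these bounds show that for small $\lambda$,
\[
\lambda^\alpha/L(\lambda)\le F(\lambda)\le L(\lambda)\lambda^\alpha,\qquad L(\lambda)=C(\log\tfrac1\lambda)^j\ge2,
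\]
where $j=0$ if $\theta<\tn$. For $n\ge1$, the range $s\le\lambda/n$ contributes at most $2F(\lambda/n)$ to $F(\lambda)$, and the range $s\ge n\lambda$ contributes at most $2F(n\lambda)/n$. Take $n=L(\lambda)^i$ with $i=i(\alpha)$ large. Since $0<\alpha<1$, each contribution is at most $F(\lambda)/4$. Therefore $\mathfrak m([\lambda/n,n\lambda])\ge F(\lambda)/2$. Choosing $\lambda$ with $n\lambda=1/t$, we conclude that
\[
\la f,P_tf\ra=\int s^2\e^{-ts}\,\mathfrak m(\d s)\ge\frac{\lambda^{2+\alpha}}{2\e\, n^2L(\lambda)}.
\]
This is the required lower bound in both cases. \qed

\section{Proof of Theorem \ref{thm2}}

From now on we assume \ref{D2} and \eqref{phase}. Then $\nu=\nu'<1$ and $\Xi(\lambda)=o(\lambda^{\nu-1})$. Also $\int_{\partial D}\w^2\,\d\sigma\le C\sum_{y\in V}\w(y)^2<\infty$. We always take $\lambda=1/t$.

\subsection{Boundary values of the Green function}

Let $\mathcal X\subset L^2(D)$ be the space of measurable $g$ such that $|g|\le C\w$ for some $C$, and $g$ has a limit $g(z)$ at each $z\in\partial^*D$.

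\begin{lemma}\label{lem trace}
Let $x\in D$ and let $K\subset D$ be a closed ball centered at $x$. Then $g_x:=\mathbf 1_{D\setminus K}G(x,\cdot)$ belongs to $\mathcal X$, and $G(x,z)\asymp\w(z)$ on $\partial^*D$.
\end{lemma}

\begin{proof}
Let $\phi_j$ be normalized indicators of balls in the interior of $K$ that decrease to $\{x\}$. For $y\notin K$, the function $G(\cdot,y)$ is a positive weak solution in the interior of $K$. By the interior Harnack inequality and Lemma \ref{lem green},
\[
G(x,y)\asymp G\phi_j(y)\asymp G\phi_1(y)\asymp\w(y),
\]
uniformly in $j$ and $y\notin K$. By interior continuity, $G\phi_j(y)\to G(x,y)$.

Fix $z\in\partial^*D$ and use the setting \eqref{second}. The functions $u=G\phi_j$ are uniformly bounded solutions near $z$. Let $u_-$ and $u_+$ be the infimum and supremum of $u$ on $D_{8r}$. One of $u-u_-$ and $u_+-u$ is at least $(u_+-u_-)/2$ on half of $D_r$, measured by $\mu$. Lemma \ref{lem DG} therefore gives $\operatorname{osc}_{D_r}u\le(1-c)\operatorname{osc}_{D_{8r}}u$. So the oscillation on $D_r$ tends to zero with $r$, uniformly in $j$, and the same holds for $G(x,\cdot)$.
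\end{proof}

\subsection{The one-dimensional problem}

For $s,\tau>0$ put $\xi=\xi(s)=\nu^2s^{-1/\nu}$ and
\[
W(\tau,s)=\frac1{\Gamma(1+\nu)}\int_0^{\xi/\tau}r^\nu\e^{-r}\,\d r,\qquad
\Psi_\tau(s)=-\partial_\tau W=\frac{\xi^{1+\nu}\e^{-\xi/\tau}}{\Gamma(1+\nu)\,\tau^{2+\nu}}.
\]
Since $\beta=2+1/\nu$, differentiation gives $\partial_\tau W=\partial_s(s^\beta\partial_sW)$, and $W(0+,s)=1$. After a change of variable, this is the classical hitting time law of a Bessel process.

For $k>0$ let $\Phi_k=\int_0^\infty\e^{-k\tau}W(\tau,\cdot)\,\d\tau$, and write $\Phi=\Phi_1$. Then $\Phi_k(s)=k^{-1}\Phi(k^{-\nu}s)$ and
\[
\Phi-(s^\beta\Phi')'=1,\qquad \Phi(s)=\frac1{\Gamma(1+\nu)}\int_0^\infty(1-\e^{-\xi/r})r^\nu\e^{-r}\,\d r .
\]
The last formula gives $0<\Phi\le\min\{1,Cs^{-1/\nu}\}$ and $|s\Phi'|\le\Phi/\nu$. As $\nu<1$, the product $s^\beta\Phi\Phi'$ vanishes at $0$ and at $\infty$. Hence
\begin{equation}\label{energy1d}
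\int_0^\infty(\Phi^2+s^\beta\Phi'^2)\,\d s=\int_0^\infty\Phi\,\d s<\infty .
\end{equation}

We also need uniqueness. Suppose $b>0$, $v=b(s^\beta v')'$ and $\int_0^\infty(v^2+s^\beta v'^2)\,\d s<\infty$. The function $j=bs^\beta vv'$ is nondecreasing, because $j'=v^2+bs^\beta v'^2$. Since $s^{-\beta/2}j$ is integrable and $\beta>2$, we have $j(0+)=0$. So $j\ge0$, and $v^2$ is nondecreasing and integrable. Thus $v=0$.

\subsection{Boundary profiles}

Let $Y=\partial^*D\times(0,\infty)$, with the measure $\sigma(\d z)\,\d s$, and put
\[
\Pi_t(z,s)=z+t^{-\nu}s\,\mathbf n(z).
\]
For large $t$, the map $\Pi_t$ is a diffeomorphism from a neighborhood of any given compact subset of $Y$ into $D$. There it has Jacobian $t^{-\nu}(1+o(1))$, and $\delta\circ\Pi_t=t^{-\nu}s$.

A family $u_t\in L^2(D)$ \emph{has profile} $v\in L^2(Y)$ if, as $t\to\infty$,
\[
u_t\circ\Pi_t\to v\ \text{ in }L^2_{\rm loc}(Y)\qquad\text{and}\qquad t^\nu\|u_t\|^2\to\|v\|^2_{L^2(Y)}.
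\]
Given the first condition, the second says that the mass of $t^\nu u_t^2$ outside $\Pi_t(Y_0)$ is asymptotically small when the compact set $Y_0\subset Y$ is large. This gives the following rules.
\begin{itemize}
\item Profiles add, and $t^\nu\la u_t,u_t'\ra$ converges to the inner product of the profiles. Two families with the same profile differ by $o(t^{-\nu/2})$ in $L^2(D)$.
\item For bounded continuous $\varphi$ on $\R^d\times(0,\infty)$, the family $\varphi(x,t^\nu\delta(x))u_t(x)$ has profile $\varphi v$.
\item Having a profile is preserved under approximation in the seminorm $\limsup_t t^{\nu/2}\|u_t\|$.
\end{itemize}

\begin{lemma}\label{lem tight}
For every $\eps>0$ there is a compact $Y_0\subset Y$ with
\[
\limsup_{t\to\infty}\lambda^{(1-\nu)/2}\cN_\lambda\big(\w\mathbf 1_{D\setminus\Pi_t(Y_0)}\big)\le\eps .
\]
\end{lemma}

\begin{proof}
We take $Y_0=S\times[1/n,n]$ with $S\subset\partial^*D$ compact, and cover $D\setminus\Pi_t(Y_0)$ by three sets. By \eqref{key5}, the set $\{|x|\ge r\}$ contributes at most $\eps/3$ for a large fixed $r$.

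The second set is the union of $\{\delta_y>n\lambda^\nu\}$ over the finitely many $y\in V$ with $|y|\le r+1$. By Lemmas \ref{lem layer} and \ref{lem centers}, its indicator has $\cN_\lambda$-norm at most
\[
C_r\Xi(\lambda)^{1/2}+C_rn^{(1-1/\nu)/2}\lambda^{(\nu-1)/2}.
\]
It contributes at most $\eps/3$ for large $n$.

Let $E$ be the remaining set. A point of $E\cap B^y$ is within distance $n\lambda^\nu$ of its radial projection $z\in\partial B^y$, and this projection satisfies $\delta_{y'}(z)\le2n\lambda^\nu$ for all $y'\in V$. As $\lambda\downarrow0$, the set of $z\in\partial B^y$ with this property decreases to $\partial B^y\cap\partial D$. If $z\in S$, the distance must be less than $\lambda^\nu/n$. Therefore
\[
\limsup_{t\to\infty}\lambda^{-\nu}|E|\le n\,\sigma\big((\partial D\cap B_{r+1}(0))\setminus S\big)+C_r/n .
\]
This is as small as we wish if first $n$ and then $S$ are large. Finally, $\lambda^{1-\nu}\cN_\lambda(\mathbf 1_E)^2\le\lambda^{-\nu}|E|$.
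\end{proof}

\begin{lemma}\label{lem resolvent}
For $g\in\mathcal X$ and $k>0$, the family $(k+tA)^{-1}g$ has profile $g(z)\Phi_k(b(z)^\nu s)$.
\end{lemma}

\begin{proof}
By rescaling $t$ we may take $k=1$. Put $u_t=(1+tA)^{-1}g$. By \eqref{key5},
\begin{equation}\label{It}
I_t:=t^\nu\la g,u_t\ra=t^\nu\|u_t\|^2+t^{1+\nu}\cE(u_t)=\lambda^{1-\nu}\cN_\lambda(g)^2\le C .
\end{equation}
By \ref{D2}, $b$ is continuous and $a\circ\Pi_t=t^{-1-2\nu}s^\beta(b(z)I+o(1))$, locally uniformly on $Y$. So $v_t=u_t\circ\Pi_t$ and $t^{-\nu}(\nabla u_t)\circ\Pi_t$ are bounded in $L^2_{\rm loc}(Y)$. The normal component of the latter is $\partial_sv_t$. Along any sequence we may extract a subsequence with $v_t\to v$ weakly in $L^2_{\rm loc}(Y)$. By lower semicontinuity,
\begin{equation}\label{lsc}
\int_Yv^2\le\liminf t^\nu\|u_t\|^2,\qquad\int_Ybs^\beta(\partial_sv)^2\le\liminf t^{1+\nu}\cE(u_t).
\end{equation}

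For $\psi\in C_c^\infty(Y)$, the function $\phi=\psi\circ\Pi_t^{-1}$ has gradient $t^\nu(\partial_s\psi)\mathbf n+O(1)$. Multiply the equation $\la u_t,\phi\ra+t\cE(u_t,\phi)=\la g,\phi\ra$ by $t^\nu$ and pass to the limit. The tangential terms disappear, and we obtain
\[
\int_Y\big(v\psi+bs^\beta\partial_sv\,\partial_s\psi\big)=\int_Yg(z)\psi .
\]
For almost every $z$, the function $v(z,\cdot)$ is thus a finite-energy solution of $v-b(z)(s^\beta v')'=g(z)$. By the uniqueness proved above, $v=g(z)\Phi(b(z)^\nu s)$. In particular the whole family converges weakly.

By \eqref{It}, $\cE_\lambda(u_t)\le Ct^{-1-\nu}$. With $Y_0$ as in Lemma \ref{lem tight}, or any larger compact set, \eqref{variational} gives
\[
\limsup_{t\to\infty}t^\nu\int_{D\setminus\Pi_t(Y_0)}|gu_t|\le C\eps .
\]
On $Y_0$ we have $g\circ\Pi_t\to g(z)$ boundedly. Hence $I_t\to\int_Ygv$. By \eqref{energy1d}, this limit is the sum of the two left sides in \eqref{lsc}. Thus $t^\nu\|u_t\|^2\to\int_Yv^2$. Together with weak convergence, this gives strong convergence on compact subsets of $Y$.
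\end{proof}

\begin{lemma}\label{lem semigroup}
For $g\in\mathcal X$ and $\tau>0$, the family $tAP_{\tau t}g$ has profile $g(z)\Psi_\tau(b(z)^\nu s)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the Banach space of continuous $\psi$ on $[0,\infty)$ for which $(1+r)\psi(r)$ has a finite limit at infinity, with norm $\sup_r(1+r)|\psi(r)|$. The functions $\chi_k(r)=(k+r)^{-1}$, $k>0$, depend smoothly on $k$ in $\mathcal B$. Their closed span contains the derivatives at $k=1$, and so all powers $(1+r)^{-j}$, $j\ge1$. By the Weierstrass theorem it is all of $\mathcal B$.

Define $\mathcal J\chi_k=\Phi_k$ and extend linearly. The spectral theorem and \eqref{It} give, for large $t$,
\[
t^{\nu/2}\|\psi(tA)g\|\le\|\psi\|_{\mathcal B}\,t^{\nu/2}\|(1+tA)^{-1}g\|\le C_g\|\psi\|_{\mathcal B}.
\]
With $g=\w$, this and Lemma \ref{lem resolvent} show that $\mathcal J$ extends to a bounded map from $\mathcal B$ to $L^2(0,\infty)$. By approximation, $\psi(tA)g$ has profile $g(z)(\mathcal J\psi)(b(z)^\nu s)$ for all $\psi\in\mathcal B$ and $g\in\mathcal X$.

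It remains to compute $\mathcal J\psi_\tau$ for $\psi_\tau(r)=r\e^{-\tau r}$. We have $\|\psi_\tau\|_{\mathcal B}\le C(\tau^{-1}+\tau^{-2})$ and $\|\Psi_\tau\|_{L^2}=C\tau^{-1-\nu/2}$. The following integrals therefore converge in $\mathcal B$ and in $L^2(0,\infty)$, respectively:
\[
\int_0^\infty\tau^2\e^{-k\tau}\psi_\tau\,\d\tau=-\partial_k^2(k\chi_k),\qquad
\int_0^\infty\tau^2\e^{-k\tau}\Psi_\tau\,\d\tau=-\partial_k^2(k\Phi_k).
\]
Apply $\mathcal J$ to the first identity. Uniqueness of Laplace transforms and continuity in $\tau$ give $\mathcal J\psi_\tau=\Psi_\tau$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm2}}

With $K$ as in Lemma \ref{lem trace}, write $G(x,\cdot)=g_x+g'$. The function $g'$ is supported in $K$, and it is integrable because $G\mathbf 1_K$ is bounded. By Theorem \ref{thm1},
\[
\|P_tg'\|\le\|g'\|_{L^1}\sup_{y\in K}p_{2t}(y,y)^{1/2}\le Ct^{-1-\nu/2}.
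\]
The semigroup property gives $\int_t^\infty p_s(x,\cdot)\,\d s=P_tg_x+P_tg'$. Differentiating in $L^2(D)$,
\[
p_t(x,\cdot)=AP_tg_x+AP_{t/2}P_{t/2}g'.
\]
The operator $AP_{t/2}$ has norm at most $2/t$, so the last term has norm $O(t^{-2-\nu/2})$. Lemma \ref{lem semigroup} now shows that for each $\tau>0$,
\begin{equation}\label{kernelprofile}
t\,p_{\tau t}(x,\cdot)\ \text{ has profile }\ G(x,z)\Psi_\tau(b(z)^\nu s).
\end{equation}

Let $0<\tau<1$ and substitute $r=\xi(s)/(\tau(1-\tau))$. Since $|\d s|=\nu^{2\nu+1}\xi^{-1-\nu}|\d\xi|$,
\begin{equation}\label{gamma}
\Psi_\tau(s)\Psi_{1-\tau}(s)\,|\d s|=\frac{(1+\nu)\nu^{2\nu}}{\Gamma(\nu)}\cdot\frac{r^{1+\nu}\e^{-r}}{\Gamma(2+\nu)}\,|\d r| .
\end{equation}
By \eqref{kernelprofile},
\[
t^{2+\nu}p_t(x,y)=t^\nu\big\la tp_{\tau t}(x,\cdot),tp_{(1-\tau)t}(y,\cdot)\big\ra
\longrightarrow\int_{\partial D}G(x,z)G(y,z)b(z)^{-\nu}\,\sigma(\d z)\int_0^\infty\Psi_\tau\Psi_{1-\tau}\,\d s .
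\]
Formula \eqref{gamma} evaluates the last integral. The surface integral is finite and positive by Lemma \ref{lem trace}. \qed

\section{Proof of Theorem \ref{thm3}}

\noindent{\bf One time.} Let $\varphi$ be bounded and continuous on $\R^d\times(0,\infty)$, and let $E$ denote expectation for the bridge. By \eqref{kernelprofile} and the rules for profiles,
\[
t^{2+\nu}p_t(x,y)\,E\big[\varphi(X_{\tau t},t^\nu\delta(X_{\tau t}))\big]\longrightarrow
\int_Y\varphi(z,s)\,G(x,z)G(y,z)\,(\Psi_\tau\Psi_{1-\tau})(b(z)^\nu s)\,\sigma(\d z)\,\d s .
\]
Divide by the same relation for $\varphi=1$. In the limit law, $z$ is distributed as $Z$. By \eqref{gamma}, the variable
\[
\frac{\xi(b(z)^\nu s)}{\tau(1-\tau)}=\frac{\nu^2s^{-1/\nu}}{b(z)\,\tau(1-\tau)}
\]
is independent of $z$ and distributed as $\Theta$. For $s=t^\nu\delta$ we have $s^{-1/\nu}=\delta^{2-\beta}/t$. This proves the second assertion.

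\medskip
\noindent{\bf Several times.} Let $\varphi$ be bounded and continuous on $\R^d$. If $g\in\mathcal X$, then $\varphi g\in\mathcal X$. By Lemma \ref{lem semigroup}, the families $\varphi\,tAP_{\tau t}g$ and $tAP_{\tau t}(\varphi g)$ have the same profile. Hence
\begin{equation}\label{commute}
\|\varphi\,AP_{\tau t}g-AP_{\tau t}(\varphi g)\|=o(t^{-1-\nu/2}).
\end{equation}
For bounded continuous $\varphi_1,\dots,\varphi_j$,
\[
p_t(x,y)\,E\Big[\prod_{i=1}^j\varphi_i(X_{\tau_it})\Big]
=\big\la p_{\tau_1t}(x,\cdot),\ \varphi_1P_{(\tau_2-\tau_1)t}\,\varphi_2\cdots P_{(\tau_j-\tau_{j-1})t}\,\varphi_j\,p_{(1-\tau_j)t}(y,\cdot)\big\ra .
\]
Replace the last kernel by $AP_{(1-\tau_j)t}g_y$, and apply \eqref{commute} successively to $\varphi_j,\dots,\varphi_1$. Since the semigroup is a contraction, the second entry of the inner product equals
\[
AP_{(1-\tau_1)t}(\varphi_1\cdots\varphi_j\,g_y)+o(t^{-1-\nu/2})\qquad\text{in }L^2(D).
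\]
The first entry has norm $O(t^{-1-\nu/2})$. Lemma \ref{lem semigroup}, \eqref{kernelprofile}, \eqref{gamma} and Theorem \ref{thm2} now give
\[
E\Big[\prod_{i=1}^j\varphi_i(X_{\tau_it})\Big]\longrightarrow
\frac{\int_{\partial D}(\varphi_1\cdots\varphi_j)(z)\,G(x,z)G(y,z)b(z)^{-\nu}\,\sigma(\d z)}{\int_{\partial D}G(x,z)G(y,z)b(z)^{-\nu}\,\sigma(\d z)} .
\]
This is the first assertion. \qed

\end{document}
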